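# A Short Proof of the Eisenbrand–Schulz Bound on the Chvátal Rank

Claude

*Autonomous unpublished manuscript*

Eisenbrand and Schulz proved that every polytope in the $n$-dimensional 0/1-cube has Chvátal rank at most $n^2(1+\log n)$. We derive this bound from one elementary lemma, in which each round of cuts changes one coefficient of an inequality by one. The proof needs no induction on the dimension and no facts about the closures of faces. It applies to every compact convex subset of the cube.

## 1. Introduction

The cutting planes of Gomory [9] and Chvátal [4] rest on the observation that an inequality $cx\leqslant\gamma$ with $c\in\mathbb Z^n$ can be tightened to $cx\leqslant\lfloor\gamma\rfloor$ without losing an integer solution. One *round* of their procedure does this to all such inequalities that are valid for a polytope $P$. After finitely many rounds, only the integer hull $P_I$ is left. The number of rounds required is the *Chvátal rank* of $P$, and the number required to make a particular inequality valid is the *depth* of that inequality.

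For general polytopes, the dimension does not bound the rank. For $P\subseteq[0,1]^n$, however, Eisenbrand and Schulz [8, Theorem 3.3] obtained the bound $n^2(1+\log n)$, where $\log n=1+\lfloor\log_2 n\rfloor$. The purpose of this note is to give a simpler proof of their theorem.

**Main Results.** Let $P\subseteq[0,1]^n$ be compact and convex. We prove that its Chvátal rank is at most $2n+n(n-1)\log_2 n$, and at most $n^2(1+\log_2 n)$. This gives the theorem of Eisenbrand and Schulz for every $n\geqslant1$.

On the way we bound the depth. If $P_I\neq\emptyset$, then an inequality valid for $P_I$ whose coefficients are integers of absolute value less than $2^m$ has depth at most $2nm$. The corresponding bound in [8, Proposition 3.2] is $n^2+2nm$.

**Related Work.** Bockmayr, Eisenbrand, Hartmann, and Schulz [3] proved the bound $O(n^3\log n)$ by building up a normal vector one binary digit at a time and estimating the number of digits by Hadamard's inequality. This outline is kept in [8], and we keep it as well. The difficulty lies in passing from one digit to the next.

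In [8], that passage uses a simultaneous induction on the dimension and the number of digits, together with five further ingredients:

- a reduction to rational polytopes;
- the fact that the closure commutes with taking faces;
- the rank bound of [3] for polytopes without integer points;
- a lemma that lowers a right-hand side by one in two rounds;
- a separate depth bound for 0/1-vectors, taken from a reduction to monotone polytopes.

A recent generalization by Eisenbrand, Fiorini, Rohwedder, and Wei [7, Lemma 9] does without the separate base case. It retains the double induction, the face property, the bound for polytopes without integer points, and the two-round step. Here Lemma 3.1 replaces all of these, and it is proved directly from the definition of the closure.

Inductions that change one coefficient by one were used by Chvátal, Cook, and Hartmann [5] for monotone polytopes (see [8, Lemma 4.2]), and by Benchetrit, Fiorini, Huynh, and Weltge [2, Theorem 1]. There the coefficients only move toward zero, and the resulting bounds are linear in their magnitude. We let them move in both directions around an inequality that is already valid, and we measure progress by the slack at the center of the cube.

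Rothvoß and Sanità [10] constructed polytopes in the cube of rank $\Omega(n^2)$. A recent preprint of Del Pia [6] gives the matching upper bound $O(n^2)$, also for compact convex sets. That result is asymptotically stronger than the theorem considered here, and we neither use nor reprove it. We have seen only excerpts of [6], so we make no detailed comparison with its proof and claim no priority for the numerical bounds above. Our contribution is the argument.

Section 2 contains the definitions and the standard estimate for the coefficients of 0/1-polytopes. Section 3 contains the proof.

## 2. Preliminaries

Throughout, $n\geqslant1$, and $e_i$ is the $i$-th unit vector. An inequality $cx\leqslant\delta$ is *integral* if $c\in\mathbb Z^n$ and $\delta\in\mathbb Z$. It is *valid* for a set if every point of the set satisfies it.

For a compact convex set $P\subseteq[0,1]^n$, let $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$, and define the *elementary closure*

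$$P'=\{x\in P \mid cx\leqslant\lfloor\gamma\rfloor \text{ whenever } c\in\mathbb Z^n,\ \gamma\in\mathbb Q, \text{ and } cx\leqslant\gamma \text{ is valid for } P\}.$$

This agrees with the definition in [8], because $P$ is the intersection of the rational half spaces that contain it. Put $P^{(0)}=P$ and $P^{(k+1)}=(P^{(k)})'$. Each $P^{(k)}$ is compact and convex and has the same integer points as $P$. The *Chvátal rank* of $P$ is the least $k$ with $P^{(k)}=P_I$.

A linear function attains its maximum on a nonempty compact set. Hence, for every integral inequality $cx\leqslant\delta$,

$$cy<\delta+1 \text{ for all } y\in P \quad\Longrightarrow\quad cx\leqslant\delta \text{ is valid for } P'. \tag{1}$$

The following estimate is standard (see [11], and [2] for the lower-dimensional case). We include its proof to keep the note self-contained.

**Lemma 2.1.** *The convex hull $R$ of a nonempty subset of $\{0,1\}^n$ is the solution set of a system of integral inequalities $cx\leqslant\delta$ with $\|c\|_\infty\leqslant n^{(n-1)/2}$.*

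**Proof.** Suppose that $R$ is full-dimensional. Each facet contains affinely independent 0/1-points $v^1,\dots,v^n$, so its hyperplane has the equation

$$\det(x-v^1,\,v^2-v^1,\dots,v^n-v^1)=0.$$

Up to sign, the coefficients of $x$ are determinants of order $n-1$ with entries in $\{0,\pm1\}$. Hadamard's inequality bounds them by $n^{(n-1)/2}$.

If $R$ is not full-dimensional, adding a 0/1-point outside its affine hull gives a pyramid with base $R$. Repeating this makes $R$ a face of a full-dimensional 0/1-polytope. Then $R$ is described by the facet inequalities of that polytope together with the reverses of some of them. ∎

## 3. The Upper Bound on the Chvátal Rank

Adding $-x_i\leqslant0$ or $x_i\leqslant1$ to an inequality preserves its validity for the integer hull. The two operations move the $i$-th coefficient in opposite directions, but both increase the slack at $(\frac12,\dots,\frac12)$ by $\frac12$. We can therefore gain slack while keeping the coefficients close to those of a given valid inequality. The quantity $\Phi$ below counts how many such steps suffice.

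**Lemma 3.1.** *Let $Q\subseteq[0,1]^n$ be compact and convex, and let $ax\leqslant\alpha$ be valid for $Q$. Let $cx\leqslant\delta$ be an integral inequality that is valid for $Q_I$ and satisfies $\|c-a\|_\infty\leqslant1$. Then $cx\leqslant\delta$ is valid for $Q^{(k)}$ for every integer $k\geqslant0$ with*

$$k\;\geqslant\;\Phi(c,\delta):=n+\sum_{i=1}^n(c_i-a_i)-2(\delta-\alpha).$$

**Proof.** Fix $Q$, $a$, and $\alpha$. We use induction on $k$, for all pairs $(c,\delta)$ at once.

Let $k=0$ and $x\in Q$. We have $\sum_i(c_i-a_i)(2x_i-1)\leqslant n$, since every factor lies in $[-1,1]$. Together with $ax\leqslant\alpha$, this gives

$$2(cx-\delta)\;\leqslant\;2(c-a)x-2(\delta-\alpha)\;\leqslant\;\Phi(c,\delta)\;\leqslant\;0.$$

Now let $k\geqslant1$. By (1), it suffices to show that $cy<\delta+1$ for each $y\in Q^{(k-1)}$. If $y$ is integral, then $y\in Q_I$ and $cy\leqslant\delta$. Otherwise choose $i$ with $0<y_i<1$, and put

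$$(\tilde c,\tilde\delta)=\begin{cases}(c-e_i,\ \delta)&\text{if } c_i\geqslant a_i,\\ (c+e_i,\ \delta+1)&\text{if } c_i<a_i.\end{cases}$$

In both cases, $\tilde cx\leqslant\tilde\delta$ is integral and valid for $Q_I$, and

$$\|\tilde c-a\|_\infty\leqslant1,\qquad \Phi(\tilde c,\tilde\delta)=\Phi(c,\delta)-1\leqslant k-1.$$

By induction, $\tilde cy\leqslant\tilde\delta$. This says that $cy\leqslant\delta+y_i$ in the first case and $cy\leqslant\delta+1-y_i$ in the second. Either way, $cy<\delta+1$. ∎

Following [8], we say that $c$ is *saturated* with respect to $Q$ if the maximum of $cx$ over $Q$ is attained at an integer point of $Q$. Lemma 3.1 shows that each binary digit of $c$ costs at most $2n$ rounds.

**Proposition 3.2.** *Let $P\subseteq[0,1]^n$ be compact and convex with $P_I\neq\emptyset$, and let $m\geqslant0$ be an integer. Every $c\in\mathbb Z^n$ with $\|c\|_\infty<2^m$ is saturated with respect to $P^{(2nm)}$.*

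**Proof.** We use induction on $m$. If $m=0$, then $c=0$, which is saturated.

For $m\geqslant1$, obtain $b\in\mathbb Z^n$ by rounding each entry of $c/2$ toward zero, and put $a=2b$. Then $\|b\|_\infty<2^{m-1}$ and $\|c-a\|_\infty\leqslant1$. By induction, $b$ is saturated with respect to $Q=P^{(2n(m-1))}$, and hence so is $a$. Thus there is a 0/1-point $v\in P$ such that $ax\leqslant\alpha:=av$ is valid for $Q$.

The number $\delta=\max\{cx\mid x\in P_I\}$ is an integer, and $\delta\geqslant cv$. Therefore $\delta-\alpha\geqslant(c-a)v$, and

$$\Phi(c,\delta)\;\leqslant\;n+\sum_{i=1}^n(c_i-a_i)(1-2v_i)\;\leqslant\;2n.$$

Since $Q_I=P_I$, Lemma 3.1 shows that $cx\leqslant\delta$ is valid for $Q^{(2n)}=P^{(2nm)}$. ∎

**Theorem 3.3.** *Let $P\subseteq[0,1]^n$ be a polytope or, more generally, a compact convex set. Its Chvátal rank is at most $2n+n(n-1)\log_2 n$, and at most $n^2(1+\log_2 n)$.*

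**Proof.** If $P_I=\emptyset$, apply Lemma 3.1 with $Q=P$, $a=0$, and $\alpha=0$ to the inequalities $x_1\leqslant0$ and $-x_1\leqslant-1$. Both have $\Phi=n+1$. Hence $P^{(n+1)}=\emptyset$, and the rank is at most $n+1\leqslant2n$.

If $P_I\neq\emptyset$, let $m=1+\lfloor\frac{n-1}{2}\log_2 n\rfloor$. By Lemma 2.1, $P_I$ is described by integral inequalities with $\|c\|_\infty<2^m$. By Proposition 3.2, all of them are valid for $P^{(2nm)}$. So the rank is at most $2nm\leqslant2n+n(n-1)\log_2 n$.

For $n\geqslant2$, the second bound follows from the first because $2n\leqslant n^2$. For $n=1$, the set $P$ is empty or an interval, and rounding its endpoints gives $P'=P_I$. ∎

## 4. Concluding Remarks

The same proof recovers a second result of [8]: if $P\subseteq[0,1]^n$ and $P_I$ is described by integral inequalities whose coefficients are bounded by a constant, then the rank of $P$ is $O(n)$. Indeed, $m$ can then be taken constant. We have not reproved the finer depth bound $n+\|c\|_1$ of [8, Theorem 4.6], which our argument does not need.

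The logarithm in Theorem 3.3 comes only from the number of digits in Lemma 2.1. By a result of Alon and Vu [1], that number can be of order $n\log n$. Reaching the quadratic bound of [6] therefore takes more than charging $2n$ rounds to every digit.
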